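# Sharp bounds on the dimension of consistent cusum tests for discretely observed ergodic diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cusum tests for a parameter change in an ergodic diffusion process are known to be consistent when the change moves the mean of the summands. We determine how many components the summands need if this condition is to be dropped. We treat one change point in smooth, identifiable, exponentially ergodic models sampled with $nh_n^2\to0$. For the diffusion parameter one component suffices, whatever the dimension of the parameter, provided that its estimator has a limit. For a $q$-dimensional drift parameter we consider cusums of weighted Euler residuals at the quasi-likelihood estimator, where the smooth weights may themselves depend on the estimator. At a given value of the diffusion parameter, the least number of components that detects every drift change lies between $q$ and $2q+1$. Every integer in this range is attained by a scalar diffusion. In the worst model the score cusum remains inconsistent after any $2q$ components are added to it.

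## 1. Introduction

Let $\{X_t\}_{t\ge0}$ be the $d$-dimensional solution of
$$
dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dW_t,\qquad X_0=x_0. \tag{1.1}
$$
Here $W$ is a $d$-dimensional Wiener process, and the functions $a$ and $b$ are known. The parameter $\theta=(\alpha,\beta)$ ranges over $\Theta=\Theta_A\times\Theta_B$, where $\Theta_A\subset\mathbb R^p$ and $\Theta_B\subset\mathbb R^q$ are compact and convex with nonempty interiors. The data are $X_{t_0},\dots,X_{t_n}$ with $t_i=ih$. Throughout, $h=h_n\to0$, $T=nh\to\infty$ and $nh^2\to0$.

Cusums of scores were introduced for independent data by Horváth and Parzen (1994); see also Hjort and Koning (2002). For discretely observed diffusions, Song and Lee (2009), Lee (2011) and Song (2020) tested for a change in $\alpha$, and Negri and Nishiyama (2017) tested both parameters at once. Tonaki, Kaino and Uchida (2020) proposed a scalar statistic $T_n^\alpha$ for the diffusion parameter, followed by a scalar statistic $T^\beta_{1,n}$ for the drift. Their simulations suggested that $T_{1,n}^\beta$ can be inconsistent, and they also proposed a $q$-dimensional score statistic $T^\beta_{2,n}$.

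Their consistency theorems assume that the summands have different means before and after the change. These are their conditions [B2], [B4] and [B5], which reappear for fixed alternatives in Tonaki and Uchida (2021). Negri and Nishiyama (2017) derive such a condition by assuming that the limiting score vanishes only at the true value. In time series models, Mohr and Neumeyer (2019) obtain consistency against general changes by using infinitely many weights.

We ask whether a better choice of finitely many weights removes these conditions, and how many weights are needed. Under the regularity conditions of Section 2, the answers for the two parameters are quite different.

* **Diffusion parameter.** One component suffices for every $p$ and $d$, as long as the estimator of $\alpha$ converges. If $d=1$, then $T_n^\alpha$ itself is consistent without [B2].
* **Drift parameter.** Fix the true $\alpha$ and estimate $\beta$ by quasi-likelihood. Fewer than $q$ components never suffice, and $2q+1$ always do. Each integer from $q$ to $2q+1$ is the exact minimum for some model with $d=1$.

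The number $2q+1$ is that of the embedding theorem of Whitney (1936), whose projection argument we use. The closest result known to us is due to Sontag (2002). He showed that $2q+1$ noiseless experiments identify $q$ parameters of an analytic system, and that fewer may fail even for linear measurements. The use of a surface with chords in every direction belongs to this circle of ideas. Domínguez and Lobato (2004) pointed out that optimal instruments may fail to identify a parameter.

In those results the measurements are fixed in advance. In a cusum test, both the residuals and the weights depend on an estimator whose limit moves with the alternative, so neither bound carries over directly. For the upper bound we show that the closure of the space of attainable mean functions does not depend on the value of the estimator. For the lower bound we construct a model with changes in every direction that all lead to the same limit of the estimator.

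Section 2 contains the results. Section 3 gives examples, including the extremal models, and the proofs are in Section 4.

## 2. Main results

Write $A=aa^{\mathsf T}$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, $x^{\otimes2}=xx^{\mathsf T}$ and $V_\ell(x)=(1+|x|)^\ell$. A function $f(x,\theta)$ belongs to $C_\uparrow^{j,\ell}$ if its mixed derivatives of order at most $j$ in $x$ and at most $\ell$ in $\theta$ are continuous and grow polynomially in $x$, uniformly in $\theta$. Let $P_t^\theta$ be the semigroup of (1.1), and let $\boldsymbol B_r^0$ be an $r$-dimensional standard Brownian bridge.

We call the model *regular* if the following conditions hold.

**[C1]** The coefficients $a$ and $b$ belong to $C_\uparrow^{4,2}$ and are Lipschitz in $x$ uniformly in $\theta$. Moreover $\inf_{x,\alpha}\det A(x,\alpha)>0$.

**[C2]** There are invariant laws $\mu_\theta$ and, for every $\ell\ge1$, constants $C_\ell,c_\ell>0$ such that
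$$
\mu_\theta(V_\ell)\le C_\ell,\qquad |P_t^\theta g(x)-\mu_\theta(g)|\le C_\ell e^{-c_\ell t}V_\ell(x)
$$
for all $\theta,t,x$ and all measurable $g$ with $|g|\le V_\ell$.

**[C3]** The maps $\alpha\mapsto A(\cdot,\alpha)$ and $\beta\mapsto b(\cdot,\beta)$ are injective. None of their derivatives in a nonzero direction vanishes identically in $x$.

**[C4]** In each norm $\mu\mapsto\int V_\ell\,d|\mu|$, the map $\beta\mapsto\mu_{(\alpha,\beta)}$ is twice continuously differentiable, and $\mu_\theta$ and $\partial_\beta\mu_\theta$ are continuous in $\theta$.

Condition [C1] is that of Tonaki et al. (2020), and [C2] strengthens their ergodicity assumption. Conditions [C3] and [C4] are additional.

A *scenario* is a fixed triple $(\theta_1,\theta_2,t^*)$ with $\theta_k=(\alpha_k,\beta_k)\in\mathrm{Int}\,\Theta$ and $0<t^*<1$. The parameter equals $\theta_1$ up to time $[nt^*]h$ and $\theta_2$ afterwards. We distinguish:

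* the null hypothesis $H_0$, where $\theta_1=\theta_2=\theta_0$;
* a *diffusion alternative*, where $\alpha_1\ne\alpha_2$;
* a *drift alternative at $\alpha_0$*, where $\alpha_1=\alpha_2=\alpha_0$ and $\beta_1\ne\beta_2$.

All estimators $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ take values in $\Theta$.

### 2.1. Test for the diffusion parameter

A *diffusion weight* is a function $\varphi(x,\alpha)$ of class $C_\uparrow^{1,1}$ with values in the symmetric $d\times d$ matrices, such that $\varphi(\cdot,\alpha)\not\equiv0$ for every $\alpha$. Put
$$
\hat\eta_i=\mathrm{tr}\Big\{\varphi(X_{t_{i-1}},\hat\alpha_n)\Big(\frac{(\Delta X_i)^{\otimes2}}h-A(X_{t_{i-1}},\hat\alpha_n)\Big)\Big\},\qquad
v_n=\frac2n\sum_{i=1}^n\mathrm{tr}\{(\varphi A)^2\}(X_{t_{i-1}},\hat\alpha_n),
$$
$$
\mathcal T_n^\alpha(\varphi)=\frac1{\sqrt{nv_n}}\max_{1\le j\le n}\Big|\sum_{i=1}^j\hat\eta_i-\frac jn\sum_{i=1}^n\hat\eta_i\Big|.
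$$
Here and below a statistic is set to zero when its normalization is singular. The choice $\varphi=A^{-1}$ gives $T_n^\alpha$.

**Theorem 1.** Assume [C1]–[C3].

(i) Let $\varphi$ be a diffusion weight. Consider a diffusion alternative under which $\hat\alpha_n\overset{p}{\to}\bar\alpha$ for some $\bar\alpha\in\Theta_A$, and put
$$
g_k(x)=\mathrm{tr}\{\varphi(x,\bar\alpha)(A(x,\alpha_k)-A(x,\bar\alpha))\},\qquad k=1,2.
$$
Unless $g_1$ and $g_2$ are one and the same constant, $\mathcal T_n^\alpha(\varphi)\overset{p}{\to}\infty$.

(ii) There is a smooth, compactly supported diffusion weight $\varphi(x)$ with the following properties.

* Under every diffusion alternative for which $\hat\alpha_n$ converges in probability to a constant, $\mathcal T_n^\alpha(\varphi)\overset{p}{\to}\infty$.
* If $\alpha_1=\alpha_2=\alpha_0$ and $\sqrt n(\hat\alpha_n-\alpha_0)=O_p(1)$, then $\mathcal T_n^\alpha(\varphi)=O_p(1)$. If also $\beta_1=\beta_2$, then $\mathcal T_n^\alpha(\varphi)\overset{d}{\to}\sup_s|\boldsymbol B_1^0(s)|$.

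**Remark 1.** For $\varphi=A^{-1}$, condition [B2] says that $\mu_{\theta_1}(g_1)\ne\mu_{\theta_2}(g_2)$. Theorem 1 also covers equal means. In that case the fluctuations of $\int g_k(X_t)\,dt$ already make the statistic at least of order $h^{-1/2}$. When $d=1$, [C3] gives $g_1\ne g_2$, so [B2] can be deleted.

### 2.2. Test for the drift parameter

A *drift weight with $r$ components* is a function $\psi(x,\theta)$ of class $C_\uparrow^{1,1}$ with values in the $r\times d$ matrices, whose rows are linearly independent functions of $x$ for every $\theta$. Put
$$
\hat\xi_i=\psi(X_{t_{i-1}},\hat\theta_n)\big(\Delta X_i-hb(X_{t_{i-1}},\hat\beta_n)\big),\qquad
\mathcal J_n=\frac1n\sum_{i=1}^n(\psi A\psi^{\mathsf T})(X_{t_{i-1}},\hat\theta_n),
$$
$$
\mathcal T_n^\beta(\psi)=\frac1{\sqrt T}\max_{1\le j\le n}\Big|\mathcal J_n^{-1/2}\Big(\sum_{i=1}^j\hat\xi_i-\frac jn\sum_{i=1}^n\hat\xi_i\Big)\Big|.
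$$
The weights $\psi_1=1_d^{\mathsf T}a^{-1}$ and $\psi_2=\partial_\beta b^{\mathsf T}A^{-1}$ give $T^\beta_{1,n}$ and $T^\beta_{2,n}$.

**Theorem 2.** Let the model be regular.

(i) Let $\psi$ be a drift weight with $r$ components. If $H_0$ holds and $\hat\theta_n\overset{p}{\to}\theta_0$, then $\mathcal T_n^\beta(\psi)\overset{d}{\to}\sup_s|\boldsymbol B_r^0(s)|$.

(ii) Let $\alpha_0\in\mathrm{Int}\,\Theta_A$. There are a neighbourhood $U$ of $\alpha_0$ and a smooth drift weight $\psi(x,\beta)$ with $2q+1$ components, compactly supported in $x$, such that $\mathcal T_n^\beta(\psi)\overset{p}{\to}\infty$ under every drift alternative at a point of $U$. This holds for every estimator $\hat\theta_n$.

**Remark 2.** At the price of [C2], part (i) needs no rate of convergence for $\hat\theta_n$. It also dispenses with condition [A9] of Tonaki et al. (2020), which ties the smoothness of $b$ to the sampling step.

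### 2.3. Lower bounds for the number of components

Fix $\alpha_0\in\mathrm{Int}\,\Theta_A$ and write $\mu_\beta=\mu_{(\alpha_0,\beta)}$. We now specify the estimators.

**[E]** In every scenario with $\alpha_1=\alpha_2=\alpha_0$, we have $\sqrt T(\hat\alpha_n-\alpha_0)\overset{p}{\to}0$. The estimator $\hat\beta_n$ maximizes over $\Theta_B$ the quasi-log likelihood
$$
U_n(\beta)=-\frac1{2h}\sum_{i=1}^n\big|a^{-1}(X_{t_{i-1}},\hat\alpha_n)(\Delta X_i-hb(X_{t_{i-1}},\beta))\big|^2 .
$$

Every $\sqrt n$-consistent $\hat\alpha_n$ qualifies. Under [E], let $r^*(\alpha_0)$ be the least number of components of a weight $\psi$ for which $\mathcal T_n^\beta(\psi)\overset{p}{\to}\infty$ under every drift alternative at $\alpha_0$.

We call an alternative *blind* for a statistic if the statistic converges in distribution to a finite random variable $\xi$ with $P(\xi<w)>0$ for all $w>0$. The test is then inconsistent at every significance level. Define
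$$
H_\psi(\beta',\beta)=\int\psi(x,\alpha_0,\beta)\big(b(x,\beta')-b(x,\beta)\big)\,d\mu_{\beta'}(x).
$$

**Theorem 3.** Let the model be regular and assume [E].

(i) If $\psi$ has fewer than $q$ components, some drift alternative at $\alpha_0$ with $t^*=1/2$ is blind for $\mathcal T_n^\beta(\psi)$. Consequently
$$
q\le r^*(\alpha_0)\le 2q+1 .
$$

(ii) Suppose that $H_{\psi_2}(\beta_2,\beta_1)=0$ for two distinct interior points $\beta_1,\beta_2$. Then the change from $\beta_1$ to $\beta_2$ is blind for $T^\beta_{2,n}$ whenever $t^*$ is close enough to $1$.

Thus $T^\beta_{1,n}$ has blind alternatives in every regular model with $q\ge2$. Part (ii) is a converse to the sufficient condition of Negri and Nishiyama (2017) quoted in Section 1.

Our main result shows that the bounds in (i) cannot be improved.

**Theorem 4.** Let $q\ge1$ and $q\le r\le2q+1$ be integers. There is a regular model with $d=1$, $a(x,\alpha)=\alpha$, a $C^\infty$ drift and a $q$-dimensional drift parameter for which, under [E] with $\alpha_0=1$,
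$$
r^*(1)=r .
$$
If $r>q$, the model has the following further property. For every drift weight $\psi$ with fewer than $r$ components, there is a drift alternative at $1$ with $t^*=1/2$ that is blind for $\max\{\mathcal T_n^\beta(\psi),T^\beta_{2,n}\}$, and under which
$$
T^\beta_{2,n}\overset{d}{\longrightarrow}\sup_{0\le s\le1}|\boldsymbol B_q^0(s)| .
$$

**Remark 3.** The score test can be repaired by the power enhancement device of Fan, Liao and Yao (2015). Take $\psi$ from Theorem 2(ii), and reject when the score test rejects or $\mathcal T_n^\beta(\psi)>\log T$. This keeps the asymptotic level, loses no power, and detects every drift alternative at $\alpha_0$. It adds $2q+1$ components to the $q$ scores. If only $2q$ are added in the model of Theorem 4 with $r=2q+1$, the power against some fixed change tends to the level.

**Remark 4.** Theorems 3 and 4 concern centred cusums evaluated at one quasi-likelihood estimate. They do not cover tests that re-estimate $\beta$ on subsamples. We do not know the worst case when $\hat\beta_n$ has a different limit under the alternative.

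## 3. Examples

For a scenario with $\alpha_1=\alpha_2=\alpha_0$, put
$$
Q(\beta',\beta)=\int\big|a^{-1}(x,\alpha_0)(b(x,\beta')-b(x,\beta))\big|^2d\mu_{\beta'}(x),\qquad
\bar Q=t^*Q(\beta_1,\cdot)+(1-t^*)Q(\beta_2,\cdot).
$$
We call $\bar\beta$ a *proper minimizer* of $\bar Q$ if it is the unique minimizer, is an interior point, and has positive definite Hessian. Lemma 3 below shows that, under [E], an alternative with a proper minimizer $\bar\beta$ is blind for $\mathcal T_n^\beta(\psi)$ if
$$
H_\psi(\beta_1,\bar\beta)=H_\psi(\beta_2,\bar\beta). \tag{3.1}
$$

**Example 1.** Let $dX_t=-\lambda(X_t-\gamma)\,dt+\alpha\,dW_t$ with $\beta=(\lambda,\gamma)$ and $\alpha,\lambda>0$, and suppose that only $\lambda$ changes. The function $\bar Q$ is a strictly convex quadratic in $(\lambda,\lambda\gamma)$. Its proper minimizer is $(\bar\lambda,\gamma)$, where $1/\bar\lambda=t^*/\lambda_1+(1-t^*)/\lambda_2$. Both sides of (3.1) vanish for $\psi_1$. Every such change is therefore blind for $T^\beta_{1,n}$, as Tonaki et al. (2020) guessed from their simulations.

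**Example 2.** Let $d=2$ and $dX_t=-(X_t-\gamma(\beta))\,dt+\alpha\,dW_t$, where $\gamma(\beta)=(\beta,\beta^2)^{\mathsf T}$, $|\beta|\le2$ and $\alpha>0$. For the change from $\beta_1=1/2$ to $\beta_2=-3/2$,
$$
\alpha_0^2\{\bar Q(\beta)-\bar Q(\tfrac12)\}=(\beta-\tfrac12)^2\{(\beta+\tfrac12)^2+4t^*-3\}.
$$
So $\bar\beta=1/2$ is a proper minimizer when $t^*>3/4$. At this point $\psi_1$ and $\psi_2$ are both proportional to $(1,1)$, which is orthogonal to $\gamma(\beta_1)-\gamma(\beta_2)=(2,-2)^{\mathsf T}$. The change is blind for both $T_{1,n}^\beta$ and $T_{2,n}^\beta$. The weight $(1,0)$, however, detects every change. In the next example no such remedy exists.

**Example 3 (the models of Theorem 4).** Call a $C^1$ map $\Phi$ an *embedding* if $|\Phi(\beta)-\Phi(\beta')|\ge c|\beta-\beta'|$ for some $c>0$ and all $\beta,\beta'$. Let $\Gamma:\Theta_B\to\mathbb R^N$ be a smooth embedding, and let $\phi(x)=\pi^{-1/2}e^{-x^2}$.

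Choose $u_1,\dots,u_N\in C_c^\infty(\mathbb R)$ with disjoint supports such that $\int u_j\phi\,dx=0$ and $\int(u_j')^2\phi\,dx=1$. Choose $\delta>0$ such that $|\delta y_ju_j|\le1/5$ for all $j$ and all $y$ in the convex hull of $\Gamma(\Theta_B)$. For such $y$, put
$$
\phi_y=\Big(1+\delta\sum_{j=1}^Ny_ju_j\Big)\phi,\qquad b_y=\frac{\phi_y'}{2\phi_y}.
$$
The model is
$$
dX_t=b_{\Gamma(\beta)}(X_t)\,dt+\alpha\,dW_t,\qquad \alpha\in[\tfrac12,2]. \tag{3.2}
$$
Its drift equals $-x$ outside a compact set. At $\alpha=1$ its invariant density is $\phi_{\Gamma(\beta)}$, which is affine in $\Gamma(\beta)$.

For $r=q$ we shall take $\Gamma(\beta)=\beta$. For $r>q$ we wind $\Theta_B$ like a ribbon through a thin spherical shell in $\mathbb R^r$, so that it has nearly diametral chords in all directions. We then pull one end of the ribbon to the centre through extra coordinates. Under the change corresponding to any of these chords, $\hat\beta_n$ converges to the parameter at the centre.

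## 4. Proofs

Fix a scenario. Write $\mu_k=\mu_{\theta_k}$, and let $k(t)\in\{1,2\}$ be the regime in force at time $t$. Let $\|\cdot\|_m$ be the $L^m$ norm, with $m\ge4$. Constants $C$ do not depend on $n$. By [C2] and the Markov property, $\sup_{n,t}\|X_t\|_m<\infty$. Hence $\|X_t-X_{t'}\|_m\le C|t-t'|^{1/2}$ for $|t-t'|\le1$.

We use three known consequences of [C1].

**(F1)** The law of (1.1) on $[0,1]$, started at $x$, charges every uniform neighbourhood of every continuous path starting at $x$ (Stroock and Varadhan, 1972). Thus $\mu_\theta$ and the stationary law on path space have full support.

**(F2)** If $g\in C_c^\infty$, then $P_t^\theta g$ is $C^2$, and its derivatives grow polynomially, locally uniformly in $t$. Moreover $\partial_tP_t^\theta g=L_\theta P_t^\theta g$, where $L_\theta$ is the generator (Friedman, 1975, Chapter 5).

**(F3)** Let $Y_i=(\Delta X_i)^{\otimes2}/h-A_{i-1}$, where $A_{i-1}$ is $A(X_{t_{i-1}},\cdot)$ at the parameter in force on $(t_{i-1},t_i)$. Let $E_{i-1}$ denote conditional expectation at time $t_{i-1}$. Then $\|Y_i\|_m\le C$ and $\|E_{i-1}Y_i\|_m\le Ch$. For symmetric $B$, uniformly in $|B|\le1$, the quantity $E_{i-1}[\{\mathrm{tr}(BY_i)\}^2]$ equals $2\,\mathrm{tr}\{(BA_{i-1})^2\}$ up to an error $O(h)$ in $L^m$ (Kessler, 1997; see Lemma 1 of Tonaki et al., 2020).

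The first lemma uses the martingale approximation of Gordin (1969).

**Lemma 1.** Assume [C1] and [C2]. For $k=1,2$, let $f_k$ and $g_k$ be continuous functions with values in $\mathbb R^{r\times d}$ and $\mathbb R^r$, bounded by $LV_\ell$. Put
$$
Z_n(s)=\frac1{\sqrt T}\int_0^{[ns]h}\Big[f_{k(t)}(X_t)\,dW_t+\{g_{k(t)}(X_t)-\mu_{k(t)}(g_{k(t)})\}\,dt\Big].
$$

(i) $\|\sup_s|Z_n(s)|\|_m\le CL$.

(ii) $Z_n$ converges weakly to a continuous centred Gaussian process $Z$ with independent increments. Its covariance per unit time is a constant $\Sigma_1$ on $[0,t^*]$ and a constant $\Sigma_2$ on $[t^*,1]$.

(iii) If $g_k=0$, then $\Sigma_k=\mu_k(f_kf_k^{\mathsf T})$. If $r=1$, $f_k=0$ and $g_k$ is not constant, then $\Sigma_k>0$.

*Proof.* Consider one regime, starting at time $\tau$, and drop the index $k$. Put $\bar g=g-\mu(g)$ and $u=\int_0^\infty P_t\bar g\,dt$. By [C1] and [C2], $u$ is continuous, $|u|\le CLV_\ell$, and $P_1u-u=-\int_0^1P_t\bar g\,dt$. Hence, for the unit intervals contained in the regime,
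$$
D_j=\int_{\tau+j-1}^{\tau+j}\{f(X_t)\,dW_t+\bar g(X_t)\,dt\}+u(X_{\tau+j})-u(X_{\tau+j-1})
$$
are martingale differences with $\|D_j\|_m\le CL$.

List the $D_j$ of both regimes in order of time. Then $\sqrt TZ_n(s)$ is the sum of those completed by time $[ns]h$, plus a remainder. The remainder consists of at most four values of $u$ and two integrals over parts of unit intervals. Its supremum over $s$ is bounded by a multiple of the maximum of $O(T)$ variables with $L^m$ norms at most $CL$. It therefore has $L^m$ norm at most $CLT^{1/m}$. Burkholder's inequality now gives (i).

The conditional covariance of $D_j$ is $\Xi(X_{\tau+j-1})$ for a measurable function $\Xi$ of polynomial growth. By [C2], the averages of these covariances converge in $L^2$ to $\Sigma=\mu(\Xi)$. Bounded fourth moments give the Lindeberg condition. So (ii) follows from the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33).

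The first claim in (iii) is the Itô isometry. For the second, suppose that $\Sigma=0$. Then the continuous functional
$$
\omega\mapsto\int_0^1\bar g(\omega_t)\,dt+u(\omega_1)-u(\omega_0)
$$
vanishes almost surely under the stationary law. By (F1) it vanishes on every path. Constant paths give $\bar g\equiv0$. ∎

We apply Lemma 1 to three kinds of sums $S_n(s,\theta)$ over $1\le i\le[ns]$. In the table $\psi,\varphi,g\in C_\uparrow^{1,1}$, and the coefficients in the summands are evaluated at $(X_{t_{i-1}},\theta)$.

| | summand | $f_k(x,\theta)$ | $g_k(x,\theta)$ |
|---|---|---|---|
| (a) | $\psi\,(\Delta X_i-hb)$ | $\psi(x,\theta)a(x,\alpha_k)$ | $\psi(x,\theta)\{b(x,\beta_k)-b(x,\beta)\}$ |
| (b) | $\mathrm{tr}\{\varphi\,((\Delta X_i)^{\otimes2}-hA)\}$ | $0$ | $\mathrm{tr}\{\varphi(x,\alpha)(A(x,\alpha_k)-A(x,\alpha))\}$ |
| (c) | $hg$ | $0$ | $g(x,\theta)$ |

Let $Z_n(s,\theta)$ be the corresponding process of Lemma 1, and put $G_k(\theta)=\mu_k(g_k(\cdot,\theta))$. The functions $G_k$ are $C^1$.

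**Lemma 2.** Assume [C1] and [C2]. In each of the three cases, uniformly in $(s,\theta)$,
$$
T^{-1/2}S_n(s,\theta)=\sqrt T\{(s\wedge t^*)G_1(\theta)+(s-t^*)^+G_2(\theta)\}+Z_n(s,\theta)+o_p(1). \tag{4.1}
$$
Moreover $\sup_{s,\theta}|Z_n(s,\theta)|=O_p(1)$. If $\hat\theta_n\overset{p}{\to}\bar\theta$, then $\sup_s|Z_n(s,\hat\theta_n)-Z_n(s,\bar\theta)|\overset{p}{\to}0$.

*Proof.* Let $R_n(s,\theta)$ be the remainder in (4.1). In cases (a) and (c), write $S_n$ as an integral, and replace $X_{t_{i-1}}$ by $X_t$ on $[t_{i-1},t_i)$. This changes the integrands by $O(\sqrt h)$ in $L^m$. After division by $\sqrt T$, the stochastic integral changes by $O(\sqrt h)$ and the time integral by $O(\sqrt{Th})$. Rounding $s$ and $t^*$ to the grid costs $O(\sqrt T/n)$.

Case (b) contains the additional term $T^{-1/2}h\sum_i\mathrm{tr}(\varphi Y_i)$. By (F3) and Burkholder's inequality, its supremum is $O(\sqrt h+h\sqrt T)$ in $L^m$. In all cases, therefore,
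$$
\big\|\sup_s|R_n(s,\theta)|\big\|_m\le C\sqrt{nh^2}.
$$

The $\theta$-derivatives of the coefficients have $x$-derivatives of polynomial growth. So the same bound, multiplied by $|\theta-\theta'|$, holds for $R_n(s,\theta)-R_n(s,\theta')$. Lemma 1(i) gives the corresponding bounds $C$ and $C|\theta-\theta'|$ for $Z_n$.

Apply Kolmogorov's continuity criterion in $\theta$, with $m>2(p+q)$ and the supremum norm in $s$. The $\frac12$-Hölder norms of $R_n$ and $Z_n$ are then $o_p(1)$ and $O_p(1)$, respectively. All the claims follow. ∎

Define the cusum process
$$
C_n(s)=T^{-1/2}\Big\{S_n(s,\hat\theta_n)-\frac{[ns]}nS_n(1,\hat\theta_n)\Big\},
$$
and put $\Lambda(s)=s\wedge t^*-st^*$. For any estimator, (4.1) gives, uniformly in $s$,
$$
C_n(s)=\sqrt T\Lambda(s)\{G_1(\hat\theta_n)-G_2(\hat\theta_n)\}+Z_n(s,\hat\theta_n)-sZ_n(1,\hat\theta_n)+o_p(1). \tag{4.2}
$$
In cases (a) and (b), respectively,
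$$
\mathcal T_n^\beta(\psi)=\sup_s|\mathcal J_n^{-1/2}C_n(s)|,\qquad
\mathcal T_n^\alpha(\varphi)=(hv_n)^{-1/2}\sup_s|C_n(s)|. \tag{4.3}
$$

Case (c) gives $\mathcal J_n=\mathcal J(\hat\theta_n)+o_p(1)$ and $v_n=v(\hat\alpha_n)+o_p(1)$. Here $\mathcal J$ and $v$ are the integrals of $\psi A\psi^{\mathsf T}$ and $2\,\mathrm{tr}\{(\varphi A)^2\}$ with respect to $t^*\mu_1+(1-t^*)\mu_2$. They are continuous on $\Theta$. By (F1), $\mathcal J$ is positive definite and $v$ is positive.

The next lemma rests on the usual linearization of a quasi-likelihood estimator under misspecification; compare Uchida and Yoshida (2011).

**Lemma 3.** Assume [C1], [C2] and [E]. Let $\alpha_1=\alpha_2=\alpha_0$, and let $\bar Q$ have a proper minimizer $\bar\beta$. Then $\hat\beta_n\overset{p}{\to}\bar\beta$. If a matrix function $\psi\in C_\uparrow^{1,1}$ satisfies (3.1), its cusum process converges weakly to a continuous centred Gaussian process. In particular, the scenario is blind for the maximum of any finitely many statistics $\mathcal T_n^\beta$ whose weights satisfy (3.1).

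*Proof.* Put $\bar\theta=(\alpha_0,\bar\beta)$. The gradient of $U_n$ at $\beta$ is the sum (a) for $\psi_2$ at $s=1$ and $\theta=(\hat\alpha_n,\beta)$. Also $\partial_\beta Q(\beta',\beta)=-2H_{\psi_2}(\beta',\beta)$. By (4.1), $T^{-1}\partial U_n\to-\frac12\partial\bar Q$ uniformly in probability. Integrating along segments gives
$$
T^{-1}\{U_n(\beta)-U_n(\bar\beta)\}\to-\tfrac12\{\bar Q(\beta)-\bar Q(\bar\beta)\}
$$
uniformly in probability. Hence $\hat\beta_n\overset{p}{\to}\bar\beta$.

With probability tending to one, $\partial U_n(\hat\beta_n)=0$. Let $\zeta_n$ be $Z_n(1,\bar\theta)$ for the weight $\psi_2$. Lemma 2 and [E] give $0=-\frac12\sqrt T\,\partial\bar Q(\hat\beta_n)+\zeta_n+o_p(1)$, and so
$$
\sqrt T(\hat\beta_n-\bar\beta)=2\{\partial^2\bar Q(\bar\beta)\}^{-1}\zeta_n+o_p(1).
$$

Condition (3.1) says that $G_1(\bar\theta)=G_2(\bar\theta)$. Thus, for a constant matrix $B$, (4.2) becomes
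$$
C_n(s)=\Lambda(s)B\zeta_n+Z_n(s,\bar\theta)-sZ_n(1,\bar\theta)+o_p(1).
$$
Lemma 1(ii), applied to $\psi$ and $\psi_2$ stacked together, gives the Gaussian limit.

For the last claim, stack the weights and use (4.3). The normalizing matrices converge to positive definite constants, and a centred Gaussian law on $C[0,1]$ charges every ball about zero. ∎

**Lemma 4.** Let $D\subset\mathbb R^q$ be compact and convex with nonempty interior. Let $\mathcal F\subset C^1(D)$ separate points. Suppose also that for each $\beta\in D$ and $v\ne0$, some $F\in\mathcal F$ has $\partial F(\beta)v\ne0$. Then finitely many members of $\mathcal F$ form an embedding. If $\mathcal F$ is a linear space of $C^2$ functions, then $2q+1$ members suffice.

*Proof.* The triples $(\beta,\beta',v)$ with $|v|=1$ and $\beta'-\beta=|\beta'-\beta|v$ form a compact set. At each triple, the continuous function
$$
\int_0^1\partial F(\beta+t(\beta'-\beta))v\,dt
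$$
is nonzero for some $F\in\mathcal F$. A finite subcover gives an embedding $\Phi:D\to\mathbb R^N$. In particular, an injective $C^1$ map with everywhere injective differential is an embedding.

The rest is Whitney's argument. If $N>2q+1$, the images of the $C^1$ maps
$$
(\beta,\beta',\lambda)\mapsto\lambda\{\Phi(\beta)-\Phi(\beta')\},\qquad (\beta,v)\mapsto\partial\Phi(\beta)v
$$
are null sets in $\mathbb R^N$. Projecting along a vector outside both images gives an embedding into $\mathbb R^{N-1}$. Repeat until $N=2q+1$. If $N<2q+1$, append zeros. ∎

For a row vector $f\in C_c^\infty(\mathbb R^d;\mathbb R^{1\times d})$, define $H_f$ in the same way as $H_\psi$. For $\bar\beta\in\Theta_B$, let $\mathcal S_0(\bar\beta)$ be the linear space of functions $c+H_f(\cdot,\bar\beta)$ with $c\in\mathbb R$. Its members are $C^2$ by [C1] and [C4].

**Lemma 5.** Let the model be regular. The closure $\mathcal S$ of $\mathcal S_0(\bar\beta)$ in $C^1(\Theta_B)$ does not depend on $\bar\beta$. It contains the coordinates of an embedding into $\mathbb R^{2q+1}$.

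*Proof.* A continuous linear functional on $C^1(\Theta_B)$ has the form
$$
\nu(F)=\int F\,d\nu_0+\sum_{j=1}^q\int\partial_jF\,d\nu_j
$$
with finite signed measures $\nu_j$. By [C4] we may apply $\nu$, as a Bochner integral, to $\beta\mapsto\mu_\beta$ and to $\beta\mapsto b(\cdot,\beta)\mu_\beta$. This gives a signed measure $\mu^\nu$ and a vector measure $\rho^\nu$, both with finite moments of all orders. We have
$$
\nu(1)=\mu^\nu(\mathbb R^d),\qquad
\nu(H_f(\cdot,\bar\beta))=\int f\,d\rho^\nu-\int f\,b(\cdot,\bar\beta)\,d\mu^\nu .
$$
We claim that
$$
\nu\text{ annihilates }\mathcal S_0(\bar\beta)\iff\mu^\nu=0\text{ and }\rho^\nu=0. \tag{4.4}
$$

The implication from right to left is clear. Suppose that $\nu$ annihilates $\mathcal S_0(\bar\beta)$. Then $\mu^\nu(\mathbb R^d)=0$ and $\rho^\nu=b(\cdot,\bar\beta)\mu^\nu$. For $u\in C^2$ with derivatives of polynomial growth, stationarity gives
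$$
\frac12\int\mathrm{tr}\{A(\cdot,\alpha_0)\partial_x^2u\}\,d\mu_\beta+\int\partial_xu\;b(\cdot,\beta)\,d\mu_\beta=0\qquad\text{for all }\beta.
$$
Applying $\nu$ yields $\int L_{\bar\theta}u\,d\mu^\nu=0$, where $\bar\theta=(\alpha_0,\bar\beta)$. By (F2), $\int P_t^{\bar\theta}g\,d\mu^\nu$ is then constant in $t$ for every $g\in C_c^\infty$. By [C2] it tends to $\mu_{\bar\beta}(g)\,\mu^\nu(\mathbb R^d)=0$ as $t\to\infty$. Hence $\mu^\nu=0$, and then $\rho^\nu=0$. This proves (4.4).

The right side of (4.4) does not involve $\bar\beta$. The first assertion therefore follows from the Hahn–Banach theorem.

For the second assertion, we check the hypotheses of Lemma 4 for $\mathcal S_0(\bar\beta)$. Suppose that $\nu(F)=F(\beta)-F(\beta')$ annihilates this space. Then (4.4) gives $\mu_\beta=\mu_{\beta'}$ and $\{b(\cdot,\beta)-b(\cdot,\beta')\}\mu_\beta=0$. By (F1) and [C3], $\beta=\beta'$.

Suppose instead that $\nu(F)=\partial F(\beta)v$ annihilates it. Then (4.4) gives $(\partial_\beta\mu_\beta)v=0$, and hence $\{\partial_\beta b(\cdot,\beta)v\}\mu_\beta=0$. By (F1) and [C3], $v=0$. ∎

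**Lemma 6.** Let the model be regular, and let $\Phi:\Theta_B\to\mathbb R^r$ be an embedding with coordinates in $\mathcal S$. Then the conclusion of Theorem 2(ii) holds with $r$ components.

*Proof.* Let $|\Phi(\beta)-\Phi(\beta')|\ge4c|\beta-\beta'|$ with $c>0$. By Lemma 5, for each $\bar\beta$ there is a smooth, compactly supported $r\times d$ matrix function $F$ such that
$$
\sup_\beta|\partial_\beta H_F(\beta,\bar\beta)-\partial\Phi(\beta)|<c. \tag{4.5}
$$
The same $F$ works in a neighbourhood of $\bar\beta$. Cover $\Theta_B$ by finitely many such neighbourhoods, with functions $F_j$, and take a subordinate smooth partition of unity $\{\chi_j\}$.

Choose a smooth, compactly supported $F_0$ with linearly independent rows and with support disjoint from those of the $F_j$. Put
$$
\psi(x,\bar\beta)=\sum_{j\ge1}\chi_j(\bar\beta)F_j(x)+\varepsilon F_0(x).
$$
This is a drift weight for every $\varepsilon>0$. Since $H_F$ is linear in $F$, the function $H_\psi$ satisfies (4.5) with bound $2c$ for all $\bar\beta$ when $\varepsilon$ is small. By [C4], it does so with bound $3c$ when $\alpha_0$ is replaced by any point of a small neighbourhood $U$.

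As $\Theta_B$ is convex, under any drift alternative at a point of $U$ we obtain
$$
|G_1(\theta)-G_2(\theta)|\ge c|\beta_1-\beta_2|\qquad\text{for all }\theta\in\Theta .
$$
By (4.2), $|C_n(t^*)|\ge c\,t^*(1-t^*)|\beta_1-\beta_2|\sqrt T-O_p(1)$ for any estimator. Now use (4.3). ∎

The last lemma constructs the ribbon. Put $\kappa=1/20$.

**Lemma 7.** Let $q+1\le r\le2q+1$. There are an integer $M$ and a smooth embedding
$$
\Gamma_0:[0,M+1]\times[-1,1]^{q-1}\to\{y\in\mathbb R^r:|y|\ge1\}
$$
with the following property. Every line through the origin contains $\Gamma_0(\beta_1)-\Gamma_0(\beta_2)$ for some distinct interior points $\beta_1,\beta_2$ whose first coordinates are at least $3/4$ and which satisfy $|\Gamma_0(\beta_1)+\Gamma_0(\beta_2)|\le4\kappa$.

*Proof.* By compactness there is a finite set of unit vectors $e$ such that every line is spanned by some $e+z$ with $z\perp e$ and $|z|\le\kappa/3$. For each such $e$, choose $q$-dimensional subspaces $E^+,E^-$ of $e^\perp$ such that $E^-$ contains the orthogonal complement of $E^+$ in $e^\perp$. This is possible because $q\le r-1\le2q$. List all the pairs $(e,E^+)$ and $(-e,E^-)$ as $(e^{(j)},E^{(j)})$, $1\le j\le M$.

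*Construction.* Let $\mathsf e_0,\dots,\mathsf e_{r-1}$ be the standard basis. Choose $O_j\in SO(r)$ sending $\mathsf e_0$ to $e^{(j)}$ and the span of $\mathsf e_1,\dots,\mathsf e_q$ to $E^{(j)}$. Let $\mathrm{Rot}(\sigma)$ be the rotation by the angle $\sigma$ in the $(\mathsf e_0,\mathsf e_1)$-plane, and put $I_j=[j-\frac14,j+\frac14]$.

Since $SO(r)$ is connected, there is a smooth path $O:[0,M+1]\to SO(r)$ with $O(\sigma)=O_j\,\mathrm{Rot}(\sigma-j)$ on each $I_j$. Choose a smooth $R:[0,M+1]\to[1,1+\kappa]$ with $R'=0$ on the $I_j$ and $R'>0$ elsewhere. For $\beta=(\sigma,\omega)$, define
$$
\Gamma_0(\sigma,\omega)=R(\sigma)\,O(\sigma)\,\frac{\mathsf e_0+\sum_{l=1}^{q-1}\omega_l\mathsf e_{l+1}}{\sqrt{1+|\omega|^2}} .
$$

*The map is an embedding.* On $I_j\times[-1,1]^{q-1}$, put $y=R(j)^{-1}O_j^{-1}\Gamma_0(\sigma,\omega)$. The parameter is recovered smoothly by
$$
\sigma-j=\arctan(y_1/y_0),\qquad \omega_l=y_{l+1}\big/\sqrt{y_0^2+y_1^2}. \tag{4.6}
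$$
The norm $|\Gamma_0|=R(\sigma)$ determines either $\sigma$ or the interval $I_j$ containing it. For fixed $\sigma$, the map in $\omega$ is an injective immersion into a sphere. So $\Gamma_0$ is injective.

Its differential is injective for $\sigma\in I_j$ by (4.6). It is injective elsewhere because $\partial_\sigma\Gamma_0$ then has a nonzero radial component. By Lemma 4, $\Gamma_0$ is an embedding.

*Chords.* By (4.6), the image of the interior of $I_j\times[-1,1]^{q-1}$ contains the cap
$$
\Big\{\sqrt{R(j)^2-|x|^2}\;e^{(j)}+x:\ x\in E^{(j)},\ |x|\le\kappa\Big\}.
$$
Take a line spanned by $e+z$ as above, and decompose $z=z^++z^-$ orthogonally with $z^\pm\in E^\pm$. Let $R_\pm$ be the values of $R$ on the intervals belonging to $(\pm e,E^\pm)$. For $0\le\lambda\le3$, put
$$
c_\pm(\lambda)=\sqrt{R_\pm^2-\lambda^2|z^\pm|^2}\in[1-\kappa,1+\kappa].
$$
By the intermediate value theorem, $c_+(\lambda)+c_-(\lambda)=\lambda$ for some $\lambda\in(0,3)$. The points $y^\pm=\pm\{c_\pm(\lambda)e+\lambda z^\pm\}$ lie in the two caps. They satisfy $y^+-y^-=\lambda(e+z)$ and $|y^++y^-|\le4\kappa$. ∎

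**Proof of Theorem 1.** (i) Use case (b) of Lemma 2, in which $\beta$ plays no role. If $\mu_1(g_1)\ne\mu_2(g_2)$, then $|C_n(t^*)|\overset{p}{\to}\infty$ by (4.2), and the claim follows from (4.3).

Otherwise some $g_k$ is not constant. Take equally spaced points $s_0<s_1<s_2$ in $(0,t^*)$ if $k=1$, and in $(t^*,1)$ if $k=2$. The second difference at these points removes the terms of (4.2) that are affine in $s$. By Lemmas 1 and 2,
$$
C_n(s_2)-2C_n(s_1)+C_n(s_0)\overset{d}{\longrightarrow}N\big(0,\,2(s_1-s_0)\Sigma_k\big),\qquad\Sigma_k>0 .
$$
So $\sup_s|C_n(s)|$ is bounded away from zero in probability. Since $h\to0$ and $v_n=O_p(1)$, (4.3) gives the claim.

(ii) By [C3], Lemma 4 applies on $\Theta_A$ to the functions $\alpha\mapsto\mathrm{tr}\{BA(x,\alpha)\}$ with $B$ symmetric. Hence finitely many pairs $(x_j,B_j)$ give an embedding. Embeddings are stable under $C^1$-small perturbations, so we may take the $x_j$ distinct. Choose a symmetric $\varphi\in C_c^\infty$ with $\varphi(x_j)=B_j$. Then $g_1\ne g_2$ whenever $\alpha_1\ne\alpha_2$, and (i) gives the first property.

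Now let $\alpha_1=\alpha_2=\alpha_0$, and put $\dot g(x)=\partial_\alpha\mathrm{tr}\{\varphi(x)A(x,\alpha_0)\}$. Taylor's formula gives, uniformly in $s$,
$$
\frac1{\sqrt n}\sum_{i\le[ns]}\hat\eta_i
=\frac1{\sqrt n}\sum_{i\le[ns]}\mathrm{tr}\{\varphi(X_{t_{i-1}})Y_i\}
-\Big(\frac1n\sum_{i\le[ns]}\dot g(X_{t_{i-1}})\Big)\sqrt n(\hat\alpha_n-\alpha_0)+o_p(1).
$$
By (F3), the first term differs by $O_p(\sqrt n\,h)=o_p(1)$ from a martingale bounded in $L^2$. The second term is uniformly $O_p(1)$. Hence $\mathcal T_n^\alpha(\varphi)=O_p(1)$.

Under $H_0$, (F3), Lemma 2(c) and the martingale central limit theorem show that the first term converges to a Brownian motion with variance $v(\alpha_0)$ per unit time. By Lemma 2(c), the second term is linear in $s$ up to $o_p(1)$, so the centring removes it. Finally $v_n\overset{p}{\to}v(\alpha_0)$. ∎

**Proof of Theorem 2.** Under $H_0$ we have $G_1\equiv G_2$ and $g_k(\cdot,\theta_0)=0$. By (4.2) and Lemmas 1 and 2, $C_n$ converges weakly to $\mathcal J(\theta_0)^{1/2}\boldsymbol B_r^0$. Together with (4.3), this proves (i). Part (ii) follows from Lemmas 5 and 6. ∎

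**Proof of Theorem 3.** Let $\beta^\circ$ be an interior point. By [C3] and (F1), it is a proper minimizer of $Q(\beta^\circ,\cdot)$. Choose a closed ball about $\beta^\circ$, inside $\mathrm{Int}\,\Theta_B$, on which the Hessian is positive definite.

Any function close enough to $Q(\beta^\circ,\cdot)$ in $C^2(\Theta_B)$ has positive definite Hessian on this ball, and attains its minimum only in the interior of the ball. It therefore has a proper minimizer. This minimizer is its only stationary point in the ball, and it depends continuously on the function. By [C1] and [C4], the map $\beta'\mapsto Q(\beta',\cdot)$ is continuous into $C^2(\Theta_B)$.

(i) Take $t^*=1/2$, $\beta_1=\beta^\circ+v$ and $\beta_2=\beta^\circ-v$, where $v$ ranges over a small sphere about the origin of $\mathbb R^q$. Then $\bar Q$ has a proper minimizer $\bar\beta(v)$, which is continuous and even in $v$. The map
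$$
v\longmapsto H_\psi(\beta^\circ+v,\bar\beta(v))-H_\psi(\beta^\circ-v,\bar\beta(v))
$$
is continuous and odd, and it takes values in a space of dimension at most $q-1$. By the Borsuk–Ulam theorem it has a zero. By Lemma 3, the corresponding alternative is blind. The upper bound for $r^*(\alpha_0)$ is Theorem 2(ii).

(ii) Take $\beta^\circ=\beta_1$. Since $H_{\psi_2}(\beta_1,\beta_1)=H_{\psi_2}(\beta_2,\beta_1)=0$, the point $\beta_1$ is stationary for $\bar Q$ for every $t^*$. When $t^*$ is close to $1$, $\bar Q$ is close to $Q(\beta_1,\cdot)$ in $C^2$, so $\beta_1$ is its proper minimizer. Thus (3.1) holds, and Lemma 3 applies. ∎

**Proof of Theorem 4.** *Step 1: the model (3.2) is regular.* Its drift is $-x$ plus the derivative of the smooth, compactly supported function $\frac12\log(\phi_y/\phi)$, with $y=\Gamma(\beta)$. So [C1] holds.

For $V=(1+x^2)^{\ell/2}$ we have $L_\theta V\le C-cV$ uniformly in $\theta$. By Itô's formula, the Girsanov density on $[0,1]$ with respect to the process $dX_t=-X_t\,dt+\alpha\,dW_t$ is bounded below by a positive constant. Hence the kernels $P_1^\theta$ satisfy a minorization condition on each compact set, uniformly in $\theta$. By Harris' theorem, these two conditions give geometric convergence in the $V$-weighted norm, with constants depending only on their data (Hairer and Mattingly, 2011). This gives [C2].

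The invariant density is proportional to $\phi_{\Gamma(\beta)}^{1/\alpha^2}$, which gives [C4]. On the support of $u_j$,
$$
b_y-b_{y'}=\frac{\delta\,(y_j-y_j')\,u_j'}{2(1+\delta y_ju_j)(1+\delta y_j'u_j)}. \tag{4.7}
$$
Since $\Gamma$ is an embedding, this gives [C3].

Estimators satisfying [E] exist. By (F3), the estimator $\{T^{-1}\sum_i(\Delta X_i)^2\}^{1/2}$, projected onto $[\frac12,2]$, has error $O_p(n^{-1/2}+h)=o_p(T^{-1/2})$.

*Step 2: the coordinates of $\Gamma$ belong to $\mathcal S$.* From now on $\alpha_0=1$, so that $\mu_\beta$ has density $\phi_{\Gamma(\beta)}$. If $\nu$ annihilates $\mathcal S$, then $\nu(1)=0$, and (4.4) gives $\sum_j\nu(\Gamma_j)u_j=0$. Hence $\nu(\Gamma_j)=0$ for all $j=1,\dots,N$, and the claim follows from the Hahn–Banach theorem.

For $r=q$, take $\Theta_B=[-1,1]^q$ and $\Gamma(\beta)=\beta$. Lemma 6 and Theorem 3(i) give $r^*(1)=q$. In the remaining steps $r>q$.

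*Step 3: the choice of $\Gamma$.* Take $\Gamma_0$ from Lemma 7, let $\Theta_B$ be its domain, and write $\beta=(\sigma,\omega)$. Put $\beta^\circ=(\frac14,0)$. Let $\chi(\sigma)\in[0,1]$ be smooth, with $\chi=0$ for $\sigma\le\frac12$ and $\chi=1$ for $\sigma\ge\frac34$. Choose $K$ such that $K|\Gamma_0(\beta)-\Gamma_0(\beta^\circ)|\ge1$ whenever $\sigma\ge\frac12$. Define
$$
\Gamma=\big(\chi\Gamma_0,\ \ \kappa\chi,\ \ K(1-\chi)(\Gamma_0-\Gamma_0(\beta^\circ))\big)\in\mathbb R^r\times\mathbb R\times\mathbb R^r .
$$
Denote the three blocks by $\Gamma^{(1)},\Gamma^{(2)},\Gamma^{(3)}$. Then
$$
\Gamma_0-\Gamma_0(\beta^\circ)=\Gamma^{(1)}-\kappa^{-1}\Gamma^{(2)}\Gamma_0(\beta^\circ)+K^{-1}\Gamma^{(3)} .
$$
Thus $\Gamma$ is an embedding. By Step 2 the coordinates of $\Gamma_0$ lie in $\mathcal S$, so Lemma 6 gives $r^*(1)\le r$.

Note that $\Gamma(\beta^\circ)=0$, and that $|\Gamma|\ge\max(\chi,1-\chi)\ge\frac12$ whenever $\sigma\ge\frac12$.

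*Step 4: the limit of the estimator.* Let $\beta_1,\beta_2$ be any pair given by Lemma 7, and let $t^*=1/2$. The midpoint $\bar y=\frac12\{\Gamma(\beta_1)+\Gamma(\beta_2)\}$ has third block zero, and $|\bar y|\le3\kappa$. Both $\phi_y$ and $b_y\phi_y=\phi_y'/2$ are affine in $y$. Expanding the squares in $\bar Q$ therefore gives
$$
\bar Q(\beta)=\int(b_{\Gamma(\beta)}-b_{\bar y})^2\phi_{\bar y}\,dx+\text{const}=\frac{\delta^2}4D(\Gamma(\beta))+\text{const},
$$
where, by (4.7),
$$
D(y)=\sum_{j=1}^N(y_j-\bar y_j)^2\int\frac{(u_j')^2\phi}{(1+\delta y_ju_j)^2(1+\delta\bar y_ju_j)}\,dx .
$$
By the choice of $\delta$, each of these integrals lies in $[\frac12,2]$.

If $\sigma\ge\frac12$, then
$$
D(\Gamma(\beta))\ge\tfrac12(\tfrac12-3\kappa)^2>18\kappa^2\ge D(0).
$$
If $\sigma\le\frac12$, then $\Gamma(\beta)$ vanishes in the first two blocks, while $\bar y$ vanishes in the third. Hence
$$
D(\Gamma(\beta))-D(0)\ge\tfrac12|\Gamma(\beta)|^2\ge c|\beta-\beta^\circ|^2
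$$
for some $c>0$. So $\beta^\circ$ is the proper minimizer of $\bar Q$ for every one of these pairs.

*Step 5: a blind alternative.* Let $\psi$ have fewer than $r$ components. By (4.7), $(b_y-b_0)\phi_y=\frac\delta2\sum_jy_ju_j'\phi$. Therefore
$$
H_\psi(\beta,\beta^\circ)=\Psi\,\Gamma(\beta),
$$
where the $j$th column of $\Psi$ is $\frac\delta2\int\psi(x,1,\beta^\circ)u_j'(x)\phi(x)\,dx$. The matrix $\Psi$ has fewer than $r$ rows, so its restriction to the first block vanishes on some line in $\mathbb R^r$. Take the pair that Lemma 7 provides for this line. Then
$$
\Gamma(\beta_1)-\Gamma(\beta_2)=\big(\Gamma_0(\beta_1)-\Gamma_0(\beta_2),\,0,\,0\big),
$$
and $\psi$ satisfies (3.1) with $\bar\beta=\beta^\circ$.

It remains to examine the score under this alternative. When $\sigma<\frac12$, the function $\psi_2(\cdot,\theta)$ vanishes outside the supports of the $u_j$ of the third block. On those supports, both regimes have invariant density $\phi$ and drift $-x=b(x,\beta^\circ)$. Hence, for the weight $\psi_2$:

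* $G_1(\theta)=G_2(\theta)$ whenever $\sigma<\frac12$;
* at $\bar\theta=(1,\beta^\circ)$ we have $g_1=g_2=0$ and $\Sigma_1=\Sigma_2=\mathcal J(\bar\theta)$.

The first fact gives (3.1) for $\psi_2$. By Lemma 3, the alternative is blind for $\max\{\mathcal T_n^\beta(\psi),T_{2,n}^\beta\}$. In particular $r^*(1)\ge r$.

Since $\hat\theta_n\overset{p}{\to}\bar\theta$, the first fact also shows that the first term of (4.2) for the score vanishes with probability tending to one. By the second fact and Lemmas 1 and 2, the score cusum converges weakly to $\mathcal J(\bar\theta)^{1/2}\boldsymbol B_q^0$. By (4.3), $T_{2,n}^\beta\overset{d}{\to}\sup_s|\boldsymbol B_q^0(s)|$. ∎

## References

Domínguez, M. A., Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. Econometrica, **72**, 1601–1615.

Fan, J., Liao, Y., Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. Econometrica, **83**, 1497–1541.

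Friedman, A. (1975). Stochastic differential equations and applications, Vol. 1. Academic Press, New York.

Gordin, M. I. (1969). The central limit theorem for stationary processes. Soviet Mathematics Doklady, **10**, 1174–1176.

Hairer, M., Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In Seminar on Stochastic Analysis, Random Fields and Applications VI, 109–117. Birkhäuser, Basel.

Hjort, N. L., Koning, A. (2002). Tests for constancy of model parameters over time. Journal of Nonparametric Statistics, **14**, 113–132.

Horváth, L., Parzen, E. (1994). Limit theorems for Fisher-score change processes. In Change-point Problems, IMS Lecture Notes–Monograph Series, **23**, 157–169.

Jacod, J., Shiryaev, A. N. (2003). Limit theorems for stochastic processes. Second edition. Springer, Berlin.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. Scandinavian Journal of Statistics, **24**, 211–229.

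Lee, S. (2011). Change point test for dispersion parameter based on discretely observed sample from SDE models. Bulletin of the Korean Mathematical Society, **48**, 839–845.

Mohr, M., Neumeyer, N. (2019). Nonparametric volatility change detection. arXiv:1906.02996.

Negri, I., Nishiyama, Y. (2017). Z-process method for change point problems with applications to discretely observed diffusion processes. Statistical Methods and Applications, **26**, 231–250. See also arXiv:1206.6961, Section 3.

Song, J. (2020). Robust test for dispersion parameter change in discretely observed diffusion processes. Computational Statistics and Data Analysis, **142**, 106832.

Song, J., Lee, S. (2009). Test for parameter change in discretely observed diffusion processes. Statistical Inference for Stochastic Processes, **12**, 165–183.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. Journal of Nonlinear Science, **12**, 553–583.

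Stroock, D. W., Varadhan, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, **3**, 333–359.

Tonaki, Y., Kaino, Y., Uchida, M. (2020). Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. arXiv:2004.13998.

Tonaki, Y., Uchida, M. (2021). Change point inference in ergodic diffusion processes based on high frequency data. arXiv:2104.11438.

Uchida, M., Yoshida, N. (2011). Estimation for misspecified ergodic diffusion processes from discrete observations. ESAIM: Probability and Statistics, **15**, 270–290.

Whitney, H. (1936). Differentiable manifolds. Annals of Mathematics, **37**, 645–680.
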